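# Distributed Coding for the Maximum and the Median: High-Resolution Limits and Savings Beyond Slepian–Wolf

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ sensors encodes a memoryless real source so that a sink can estimate the $k$th largest sample, $k\le (n+1)/2$, in mean-squared error. The sources may be dependent. They either have a continuous positive density on the unit cube or are nonsingular Gaussian. At high resolution, functional companding with vector quantization and binning achieves a rate region with one inequality for each set of sensors. We show that the inequalities obeyed asymptotically by all block codes, for all such sources, are exactly those involving at most $\min(k+1,n+1-k)$ sensors. This determines the Shannon rate region, up to a vanishing term, for two sensors and for independent sources. A further argument does so for three nearly independent sources on the cube. Every other inequality fails by arbitrarily many bits for suitable sources, which for three sensors can be Gaussian. The supremum over sources of the additional sum-rate saving, divided by the multiinformation saved by Slepian–Wolf coding, is exactly $1/2$ for $n=3$ and of order $n/k$ for all $n\ge3$.

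## I. Introduction

Suppose that $n$ sensors observe the components of a random vector $X=(X_1,\dots,X_n)$ and report separately to a sink, which wants only $g(X)$. Misra, Goyal and Varshney [1] found the best companding scalar quantizers for this task at high resolution. The function enters their answer through sensitivity profiles $\gamma_j$. Dependence between sensors is then removed by Slepian–Wolf coding, which saves the multiinformation $C=\sum_jh(X_j)-h(X)$. With ideal vector quantizers in place of scalar ones, the sum rate at distortion $D$ becomes

$$R^{\rm HR}(D)=h(X)+\sum_{j=1}^n\mathbf E\log\gamma_j(X_j)-\frac n2\log\frac{2\pi eD}{n}.\tag{1}$$

The scalar formula of [1] has $12$ in place of $2\pi e$.

The optimality proved in [1] is relative to companders, so it leaves open whether (1) is a limit on all codes. We study this question for the principal examples of [1], the maximum and the median, and for all other order statistics.

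These functions depend on only one sample at each instant, but no sensor knows whether its own sample is that one. It is natural to expect that all samples must therefore be conveyed. We prove that this is correct for two sensors and can be wrong for three or more.

### A. Summary of Main Contributions

Let $g$ be the $k$th largest coordinate, with $k\le(n+1)/2$, and put $s^*=\min(k+1,n+1-k)$. All results concern the limit $D\to0$ for a fixed source that has a continuous positive density on the cube or is nonsingular Gaussian.

First, every block code obeys the quantize-and-bin inequality for every set of at most $s^*$ sensors (Theorem 2). Hence (1) is the Shannon limit for two sensors, and whenever the sensors form independent clusters of size at most $s^*$. It is also the limit for three sensors whose density on the cube is close to a product (Theorem 12).

Second, the threshold $s^*$ is exact. The inequality for any larger set can fail by arbitrarily many bits (Theorem 10). The proof uses *locking codes*, which leave part of the sources undetermined at the sink. A withheld digit is released whenever the sink needs it, even if no sensor can detect the need. The saving is unbounded already for the maximum or median of three Gaussian sources (Theorem 11).

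Third, we measure the effect. The supremum over sources of the saving below (1), divided by $C$, is $1/2$ for $n=3$ and lies between $n/(20k)$ and $n/k$ for every $n\ge3$. For the maximum, Slepian–Wolf coding may thus capture only a fraction of order $1/n$ of the saving that dependence makes possible.

### B. Related Work

Sun, Misra and Goyal [2] extended [1] to unbounded sources and simpler decoders, still within the class of companders. When the sources themselves are to be reproduced, Zamir and Berger [3] proved that quantization followed by Slepian–Wolf coding is asymptotically optimal. Chen, Sun and Xu [4] recently obtained the exact low-distortion region for two finite-alphabet sources of full support.

For one encoder and a distortion measure depending on decoder side information, Linder, Zamir and Zeger [5] found the high-resolution rate. Our Lemma 5 is a version of their converse for a weight that vanishes on open sets. Ren *et al.* [6] studied rate–distortion trade-offs for the maximum of independent sources.

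Körner and Marton [7] showed that linear codes can beat Slepian–Wolf coding for a modulo sum. Krithivasan and Pradhan [8] and Wagner [9] studied the Gaussian counterpart. There the function is linear. We use their kind of hashing as a component in codes for functions that are not.

Han and Kobayashi [10] classified the two-variable functions on finite alphabets for which Slepian–Wolf coding is optimal under all positive distributions. Kuzuoka and Watanabe [11] treated sources with memory and asked for a lossy analogue. Watanabe [12] considered more terminals. We borrow his idea of using conditional independence given the function in a converse. His treatment of sources with memory also combines ambiguities that occur at different times, as our codes do for memoryless sources. The channel comparison in Section V follows an idea used by Nair and Wang [13] for modulo sums.

### C. Structure of Paper

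Section II states the problem and the quantize-and-bin benchmark. Section III proves the converse, Section IV constructs locking codes, and Section V treats weak dependence. Section VI summarizes. Three technical proofs are in the appendices.

## II. Block Coding for Order Statistics

### A. Definitions

Let $n\ge2$, let $g(x)$ be the $k$th largest coordinate of $x$, and let $J$ be the sensor for which $g(X)=X_J$. By reflection we may assume $k\le(n+1)/2$. A source is *admissible* if its density $f$ satisfies one of the following conditions.

- **OS1.** $f$ is supported on $[0,1]^n$ and is continuous and strictly positive there.
- **OS2.** $f$ is a nonsingular Gaussian density.

All sources below are admissible. The sensitivity profile of [1] is here

$$\gamma_j(x)=\mathbf P(J=j\mid X_j=x)^{1/2}.$$

The proof of Lemma 5 shows that $\mathbf E\log\gamma_j(X_j)$ is finite. Logarithms are binary. For a set $S$ of sensors, write $X_S=(X_j)_{j\in S}$ and $R(S)=\sum_{j\in S}R_j$. The vector $X_{-j}$ omits coordinate $j$. Put

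$$C_S=\sum_{j\in S}h(X_j\mid X_{S^c})-h(X_S\mid X_{S^c}).$$

### B. Problem Statement

Let $X(1),\dots,X(N)$ be independent copies of $X$; bold letters denote blocks. A code consists of finite-valued messages $M_j$, each a function of $\mathbf X_j$, and estimates $\widehat g(i)$ computed from $M=(M_1,\dots,M_n)$. The rate of sensor $j$ is $1/N$ times the logarithm of its number of messages. The distortion is $N^{-1}\sum_i\mathbf E(g(X(i))-\widehat g(i))^2$.

The region $\mathcal R(D)$ contains $(R_1,\dots,R_n)$ if, for every $\delta>0$, some code has rates at most $R_j+\delta$ and distortion at most $D+\delta$.

### C. The Quantize-and-Bin Benchmark

Put $\ell_j(d)=\mathbf E\log\gamma_j(X_j)-\frac12\log(2\pi ed)$. Let $\mathcal Q(D)$ be the set of rate vectors for which there are $D_j>0$ with $\sum_jD_j\le D$ and

$$R(S)\ge h(X_S\mid X_{S^c})+\sum_{j\in S}\ell_j(D_j)\quad\text{for all nonempty }S.\tag{2}$$

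Its minimum sum rate is (1).

**Theorem 1.** For every $\eta>0$ and all sufficiently small $D$, $\mathcal Q(D)+\eta\mathbf 1\subset\mathcal R(D)$.

*Proof:* See Appendix A. ∎

We call the benchmark *tight* if also $\mathcal R(D)+\eta\mathbf 1\subset\mathcal Q(D)$ for every $\eta>0$ and all sufficiently small $D$. The *gain* of a set $S$ is

$$\Gamma_S=\limsup_{D\to0}\Big[h(X_S\mid X_{S^c})+\sum_{j\in S}\ell_j(D/|S|)-\inf_{R\in\mathcal R(D)}R(S)\Big].$$

We omit the subscript when $S$ contains all sensors. Our lower bounds on gains also hold for the lower limit.

## III. Constraints That Every Code Obeys

### A. Visibility

**Definition 1.** Suppose the members of a set $G$ of sensors are ordered. A member is *visible in $G$* if at most $k-1$ members lie above it and at most $n-k$ lie below it.

A visible member is one that the sensors outside $G$ can make the $k$th largest. In a set of size $s$, the lowest $(s-k)^+$ ranks and the highest $(s-n-1+k)^+$ ranks are invisible. There is at most one invisible rank exactly when $s\le s^*$, and it can then only be the lowest.

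**Theorem 2.** For every $\eta>0$ and all sufficiently small $D$, each $R\in\mathcal R(D)$ admits $D_j>0$ with $\sum_jD_j\le D$ such that, for all nonempty $S$,

$$R(S)\ge h(X_S\mid X_{S^c})+\sum_{j\in S}\ell_j(D_j)-\Big(\frac{|S|}{s^*}-1\Big)^+C_S-\eta .$$

In particular, $\Gamma_S\le(|S|/s^*-1)^+C_S$.

**Corollary 3.** The benchmark is tight if the sensors form mutually independent clusters, each of size at most $s^*$. This includes independent sources, and all admissible sources when $n=2$.

*Proof:* Add the inequalities for the intersections of $S$ with the clusters. ∎

**Example 1.** For independent uniform sources, $\gamma_j^2(x)=\binom{n-1}{k-1}x^{n-k}(1-x)^{k-1}$. The least distortion achievable at sum rate $R$ is therefore asymptotic to

$$\frac{n}{2\pi e}\binom{n-1}{k-1}e^{-(n-1)}\,2^{-2R/n}.$$

The variable-rate distortions computed in [1] for the maximum and the median exceed this by exactly the factor $\pi e/6$. □

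### B. What the Sink Must Learn

It suffices to prove Theorem 2 along an arbitrary sequence of codes whose distortions tend to zero. The notation $o(1)$ refers to this sequence, and block lengths are unrestricted.

Let $I$ be a uniform time index and write $X=X(I)$. The distortion splits exactly into the positive terms

$$D_j=\mathbf E\big[(X_j-\widehat g(I))^2;\,J=j\big].$$

Define

$$\Lambda_S=(M_S,\mathbf X_{S^c}),\qquad U_S=\big(I,M_S,(X_{S^c}(i))_{i\ne I}\big).$$

Then $U_S-X_S-X_{S^c}$ is a Markov chain, $U_S$ is a function of $(I,\Lambda_S)$, and $\widehat g(I)=\psi(U_S,X_{S^c})$ for some function $\psi$.

**Lemma 4.** Let $X_{(l)}$ be the $l$th largest coordinate of $X_S$, where $l$ is a visible rank. Fix a countable partition into intervals under which $X_{(l)}$ has finite entropy. The cell of $X_{(l)}$ can be guessed from $U_S$ with error probability $o(1)$, and its conditional entropy given $U_S$ is $o(1)$.

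*Proof:* Let $\widetilde B$ have the law of $X_{S^c}$ and be independent of everything else. The law of $(U_S,X_S,\widetilde B)$ has density $f_Sf_{S^c}/f$ with respect to that of $(U_S,X_S,X_{S^c})$. This integrable density does not depend on the code. Hence $\psi(U_S,\widetilde B)-g(X_S,\widetilde B)\to0$ in probability.

Fix a compact interval $K$ in the interior of the range of the samples. Condition $\widetilde B$ on having $k-l$ coordinates above $K$ and all others below $K$. By visibility, this fixed event has positive probability. Whenever all coordinates of $X_S$ lie in $K$, it gives $g(X_S,\widetilde B)=X_{(l)}$.

Since $K$ is arbitrary and $X_{(l)}$ has a continuous law, the first claim follows. The second follows from Fano's inequality after merging all but finitely many cells. ∎

**Lemma 5.** For each $j$, $\;N^{-1}h(\mathbf X_j\mid M_j,\mathbf X_{-j})\le-\ell_j(D_j)+o(1)$.

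*Proof:* See Appendix B. ∎

The sink is asked only for a value. The next lemma shows that it must also learn who holds each visible value.

**Lemma 6.** If $J_l$ is the sensor with visible rank $l$ in $S$, then $H(J_l\mid I,\Lambda_S)=o(1)$.

*Proof:* Let $\mathbf X'_S$ be a conditionally independent copy of $\mathbf X_S$ given $\Lambda_S$. It produces the same messages. Let $Y_j$ and $Y'_j$ denote the cells of $X_j$ and $X_j'$ in the dyadic grid of mesh $2^{-m}$. Lemma 4 for a single sensor $j'$ gives

$$H(\mathbf Y_{j'}\mid M_{j'})\le I(\mathbf X_{j'};\mathbf X_{-j'})+H(\mathbf Y_{j'}\mid M_{j'},\mathbf X_{-j'})\le N(C+o(1)).$$

For distinct $j,j'\in S$, therefore,

$$I(\mathbf Y_j;\mathbf Y'_{j'})\le I(\mathbf Y_j;M_{j'})+H(\mathbf Y'_{j'}\mid M_{j'})\le N(2C+o(1)).$$

The letters of $\mathbf Y_j$ are i.i.d., so $I(Y_j;Y'_{j'})\le2C+o(1)$.

Let $\alpha_m$ be the largest probability of a cell under any marginal. If $Y_j$ and $Y'_{j'}$ were independent, they would agree with probability at most $\alpha_m$. Data processing for relative entropy now yields

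$$\mathbf P(Y_j=Y'_{j'})\log(1/\alpha_m)\le2C+1+o(1).$$

By Lemma 4, $X_{(l)}$ and $X'_{(l)}$ share a cell with probability $1-o(1)$. Thus

$$\limsup\mathbf P(J_l\ne J_l')\le \frac{n^2(2C+1)}{\log(1/\alpha_m)} .$$

Let $m\to\infty$ and apply Fano's inequality. ∎

### C. From One Sensor to Several

For a conditioning variable $Z$, put

$$\Delta_S(Z)=h(\mathbf X_S\mid Z)-\sum_{j\in S}h(\mathbf X_j\mid\mathbf X_{S\setminus j},Z),$$

and let $\delta(S)=\Delta_S(\Lambda_S)/N$. We have $NR(S)\ge H(M_S\mid\mathbf X_{S^c})=Nh(X_S\mid X_{S^c})-h(\mathbf X_S\mid\Lambda_S)$. Lemma 5 turns this into

$$R(S)\ge h(X_S\mid X_{S^c})+\sum_{j\in S}\ell_j(D_j)-\delta(S)-o(1).\tag{3}$$

**Lemma 7.** If $|S|\le s^*$, then $\delta(S)=o(1)$.

*Proof:* Form $V$ from the vector $Y_S$ of dyadic cells as follows. If the lowest rank is invisible and exactly one sensor has the lowest cell, erase that sensor's entry. Otherwise erase nothing. Every event $\{V=v\}$ is a product set in the coordinates of $X_S$.

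The variable $V$ is determined by the visible cells, their holders, and the indicator of a tie between the two lowest cells. By Lemmas 4 and 6, $\limsup H(\mathbf V\mid\Lambda_S)/N$ is at most the entropy of this indicator, which tends to zero as $m\to\infty$.

For any $Z$, the chain rule gives

$$\Delta_S(Z)-\Delta_S(Z,M_S)=H(M_S\mid Z)-\sum_{j\in S}H(M_j\mid\mathbf X_{S\setminus j},Z)\ge0 .$$

Consequently

$$\Delta_S(\Lambda_S)\le H(\mathbf V\mid\Lambda_S)+\Delta_S(\Lambda_S,\mathbf V)\le H(\mathbf V\mid\Lambda_S)+\Delta_S(\mathbf X_{S^c},\mathbf V).$$

The last term is $N$ times

$$h(X_S\mid X_{S^c},V)-\sum_{j\in S}h(X_j\mid X_{-j},V).\tag{4}$$

Condition on $V=v$ and expand the first entropy by the chain rule, with the erased sensor, if any, last. Its term cancels. Each other sensor contributes at most $-m$ to the first entropy.

Let $\omega_m$ be the oscillation of $\log f$ on the dyadic cube containing $X$. Given $X_{-j}$ and $V$, an unerased $X_j$ ranges over its whole cell with density at most $2^{m+\omega_m}$. Hence (4) is at most $n\,\mathbf E\omega_m$. This tends to zero as $m\to\infty$, by uniform continuity under OS1 and because $\omega_m=O(2^{-m}(1+|X|))$ under OS2. ∎

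*Proof of Theorem 2:* For $|S|\le s^*$, combine (3) and Lemma 7. For larger $S$, every subset $A\subset S$ satisfies

$$h(X_A\mid X_{A^c})\ge\sum_{j\in A}h(X_j\mid X_{S^c})-C_S .$$

Average the rate inequalities over all $A\subset S$ of size $s^*$ and multiply by $|S|/s^*$. The bound on $\Gamma_S$ follows from the arithmetic–geometric mean inequality. ∎

## IV. Locking Codes

A set of more than $s^*$ sensors has at least two invisible ranks. The samples in those ranks can share information that the sink never needs. We now show how to avoid sending it.

### A. Digits and Folding

Fix a prime $q$ and a step $\Delta$. Give each sensor in $S$ finitely many disjoint *digit intervals* of length $q\Delta$. If $X_j$ lies in one of them, its *digit* $b_j\in\{0,\dots,q-1\}$ is the index of its subinterval of length $\Delta$. Otherwise, and for $j\notin S$, put $b_j=0$. Digits are also regarded as elements of $\mathbb F_q$.

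The *folded sample* is $T_j=X_j-\Delta b_j$. The folding is *$\mu$-balanced* if $\gamma_j^2(x)\le\mu\gamma_j^2(x')$ whenever $x$ and $x'$ fold to the same point.

Divide time into frames of $L$ samples. A *substitute* $\widetilde b$ is an array of digits with two properties. It is a fixed function of finite-valued data that the sensors compute separately from one frame. At each time, $T+\Delta\widetilde b$ has the same $k$th largest entry as $X$, held by the same sensor.

**Lemma 8.** Consider a $\mu$-balanced folding. Let $m=(m_j)_{j\in S}$, where $m_j$ is a finite-valued function of sensor $j$'s frame. Suppose that auxiliary messages from $S$ of total rate $R_0$ per sample, together with the values of $m$, determine a substitute with vanishing block error probability. Then

$$\Gamma_S\ge\frac1LH(b^L\mid T^L,m)-R_0-\frac{|S|}2\log\mu .$$

*Proof:* See Appendix A. ∎

We also use Körner–Marton hashing [7]. If sensors hold jointly memoryless letters in $\mathbb F_q^c$, a common linear hash lets the sink recover the sequence of sums with vanishing block error probability. Any rate per sensor above the entropy of the sum suffices.

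### B. Locking Designs

The simplest instance computes the maximum of three sources. Usually one of sensors 1 and 2 is large, while the other is small and shares a digit with sensor 3. Sensor 3 thus sees two digit streams, and in effect it sends only their sum. The difficulty is that sensors 1 and 2 are occasionally both small. A withheld digit may then be needed, although every sensor sees an ordinary-looking sample. The following structure handles all such events.

**Definition 2.** A *locking design* on $S$ over $\mathbb F_q$, with $t$ types and redundancy $c$, consists of:

- for each type $\tau$, an ordering of $S$, a set $S_\tau$ of *holders* that are invisible in $S$ under this ordering, and a linear code $\mathcal K_\tau\subset\mathbb F_q^{S_\tau}$ of codimension $c$;
- for each sensor $j$, a linear space $\mathcal E_j$ of vectors indexed by the types that $j$ holds.

Let $\mathcal C$ be the space of arrays $(u_{j\tau})_{j\in S_\tau}$ with row $j$ in $\mathcal E_j$ and column $\tau$ in $\mathcal K_\tau$ for all $j,\tau$. We require the following.

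**Release condition.** If $j\in S_\tau$ is visible in $G\subset S$ under the ordering of $\tau$, then every $u\in\mathcal C$ whose rows outside $G$ vanish has $u_{j\tau}=0$.

**Theorem 9.** Suppose that a locking design exists for all large primes $q$, with orderings, holders and dimensions independent of $q$. Then there are strictly positive $C^\infty$ densities on the cube for which, as $q\to\infty$,

$$C_S\le c\log q+O(1),\qquad \Gamma_S\ge\Big(\frac1t\sum_{j\in S}\dim\mathcal E_j-c\Big)\log q-O(1).$$

*Proof:* *The source.* Fix disjoint compact intervals $I_{j\tau}\subset(0,1)$ of equal length. For each $\tau$, arrange them according to its ordering. The interval $I_{j\tau}$ is a digit interval of sensor $j$ when $j\in S_\tau$.

Define a density $p$ by drawing $\tau$ uniformly and the holders' digits uniformly from $\mathcal K_\tau$. Place each holder in the indicated subinterval of $I_{j\tau}$, and each other $j\in S$ in $I_{j\tau}$. Positions within these intervals are independent and follow a fixed smooth bump density, rescaled. Sensors outside $S$ are independent and uniform. Put

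$$f=(1-\epsilon)p+\epsilon,\qquad\epsilon=1/q .$$

Since $\sup f=O(q^c)$ and $h(X_j)\le0$, the bound on $C_S$ follows. Conditioning on the mixture component gives

$$H(b\mid T)\ge\Big(\frac1t\sum_\tau|S_\tau|-c\Big)\log q-O(1).\tag{5}$$

Under $p$, no holder is the $k$th largest. On a digit interval, therefore,

$$\gamma_j^2(x)=\epsilon\binom{n-1}{k-1}x^{n-k}(1-x)^{k-1}/f_j(x).$$

The marginal $f_j$ is unchanged by a change of digit. Hence the folding is $\mu$-balanced with $\mu$ independent of $q$.

*Two matrices.* The *state* $\sigma_j(i)$ is $\tau$ if $X_j(i)\in I_{j\tau}$, and is $*$ if there is no such $\tau$. Put $P_{j\tau}=\{i:\sigma_j(i)=\tau\}$ and $P_\tau=\bigcap_{j\in S}P_{j\tau}$. A time lying in no $P_\tau$ is *exceptional*. With probability tending to one as $N\to\infty$, there are at most $2\epsilon N$ exceptional times and

$$|P_\tau|\ge(1-2\epsilon)N/t,\qquad|P_{j\tau}|\le(1/t+2\epsilon)N .$$

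Let $d=\lfloor(1-3\epsilon)N/t\rfloor$. By averaging over uniform random matrices, we can fix an $N\times d$ matrix with rows $a_i$ and a $\lceil3\epsilon N\rceil\times N$ matrix $\mathsf K$ such that, with probability tending to one:

- the rows $a_i$, $i\in P_\tau$, span $\mathbb F_q^d$ for every $\tau$;
- the columns of $\mathsf K$ at exceptional times are linearly independent.

Failure of any of these events counts as a decoding error.

*The messages.* The sensors in $S$ send five kinds of auxiliary message.

1. Each sensor sends its states, at rate $O(1)$.

2. By Körner–Marton hashing, they convey for each $i$ and $\tau$ the syndrome under $\mathcal K_\tau$ of $(b_j(i)\mathbf 1\{\sigma_j(i)=\tau\})_{j\in S_\tau}$. This is zero with probability at least $1-\epsilon$, so the rate is $O(1)$.

3. For each type it holds, sensor $j$ writes
$$b_j(i)=a_i\cdot v_{j\tau}+r_{j\tau}(i),\qquad i\in P_{j\tau},$$
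where $v_{j\tau}\in\mathbb F_q^d$. The residual $r_{j\tau}$ lies in a fixed complement of $\{(a_i\cdot v)_{i\in P_{j\tau}}:v\in\mathbb F_q^d\}$, chosen as a function of $P_{j\tau}$. The sensor sends the residual. This takes at most $5\epsilon N+1$ symbols, a rate of $O(1)$.

4. For each of the $d$ coordinates, sensor $j$ sends the coset modulo $\mathcal E_j$ of that coordinate of $(v_{j\tau})_\tau$. The total rate is at most
$$\frac1t\Big(\sum_\tau|S_\tau|-\sum_j\dim\mathcal E_j\Big)\log q.\tag{6}$$

5. Consider each triple $(\tau,j,G)$ to which the release condition applies. On $\mathcal C$, the entry $u_{j\tau}$ is a linear function of the rows $u_l$ outside $G$. So there is an identity
$$\sum_{l\in\{j\}\cup(S\setminus G)}\phi_l(u_l)=0\quad(u\in\mathcal C),\qquad\phi_j(u_j)=u_{j\tau},\tag{7}$$
with linear functionals $\phi_l$, which we extend to arbitrary rows. Sensor $l$ can compute the row $u_l(i)=(a_i\cdot v_{l\tau'})_{\tau'}$ at *every* time $i$. Each sensor appearing in (7) sends $\mathsf Kz_l$, where
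$$z_l(i)=\mathbf 1\{\sigma_l(i)=\tau\}\,\phi_l(u_l(i)).$$
The number of triples does not depend on $q$, so the rate is $O(\epsilon\log q)=O(1)$.

*Decoding.* Given the states, all this information is linear in the digits. Take two digit arrays consistent with it, and let $b,v,u,z$ now denote differences between them.

By Step 3, $b_j(i)=a_i\cdot v_{j\tau}$ on $P_{j\tau}$. By Step 2, column $\tau$ of $u(i)$ lies in $\mathcal K_\tau$ for $i\in P_\tau$. The corresponding $a_i$ span $\mathbb F_q^d$, so this holds for all $i$. By Step 4, the rows of $u(i)$ lie in the spaces $\mathcal E_j$. Thus $u(i)\in\mathcal C$ at every time.

Fix a triple $(\tau,j,G)$. At a nonexceptional time, either all sensors of $S$ have state $\tau$ or none does. In both cases $\sum_lz_l(i)=0$, in the first by (7). The vector $\sum_lz_l$ is thus supported on exceptional times and is annihilated by $\mathsf K$. It is therefore zero.

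At a time when the set of sensors with state $\tau$ is exactly $G$, this vector equals $b_j(i)$. Hence the sink determines the digit of every holder that is visible among the sensors sharing its state.

Let $\widetilde b$ keep these digits and replace all others by zero. A sensor whose digit is replaced has at least $k$ samples above its entire interval, or at least $n-k+1$ below it. Moving such sensors within their intervals, one at a time, changes neither $g$ nor $J$. So $\widetilde b$ is a substitute.

Apply Lemma 8 with $L=1$ and constant $m$. Subtracting (6) from (5) gives the result. ∎

### C. The Size of the Gain

Suprema of ratios below run over admissible sources for which the denominator is positive.

**Theorem 10.** Let $n\ge3$.

(a) If $|S|>s^*$, then $\Gamma_S$ is unbounded over strictly positive smooth densities on the cube, and

$$\frac1{|S|-1}\le\sup_f\frac{\Gamma_S}{C_S}\le\frac{|S|}{s^*}-1 .$$

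The two bounds coincide when $|S|=s^*+1$.

(b) For the sum rate,

$$\max\Big\{\frac{\lfloor n/3\rfloor}{n-\lfloor n/3\rfloor},\ \frac n{4k}-1\Big\}\le\sup_f\frac\Gamma C\le\frac n{s^*}-1 .$$

In particular, the supremum is $1/2$ for $n=3$ and always lies between $n/(20k)$ and $n/k$.

*Proof:* The upper bounds come from Theorem 2. Two designs give the lower bounds.

*A Reed–Solomon design.* Fix a Reed–Solomon code of dimension $\kappa$ indexed by $S$, and a set $S_0\subset S$ of size $\kappa$. The types are the sensors $\tau\in S\setminus S_0$. Put $S_\tau=S_0\cup\{\tau\}$, and let $\mathcal K_\tau$ be the restriction of the code to $S_\tau$, so that $c=1$. Let $\mathcal E_j$ consist of the constant rows.

Then $\mathcal C$ is identified with the Reed–Solomon code, in which a word with $\kappa$ zeros vanishes. The release condition thus holds provided a holder can be visible in $G$ only when $|S\setminus G|\ge\kappa$. Theorem 9 then gives unbounded gain and the ratio $\kappa/(|S|-\kappa)$.

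For (a), take $\kappa=1$ and put the two holders in two invisible ranks of $S$.

For (b), let $S$ contain all sensors and take $\kappa=\lfloor n/3\rfloor$. At least $n-2\kappa+1\ge\kappa+1$ ranks lie at distance $\kappa$ or more from $k$; put the holders there. A sensor of rank $\rho$ becomes visible only after at least $|\rho-k|$ sensors are removed, as required.

*A graph design.* The second lower bound in (b) matters only when $n>4k$. The types are all sets $\tau$ of $\lfloor(n+1)/2\rfloor$ or $\lceil(n+1)/2\rceil$ sensors. Put $S_\tau=\tau$ and give the holders the lowest ranks. At least $k$ sensors lie above them, so they are invisible. Let $\mathcal K_\tau$ be a Reed–Solomon code of codimension $c=k$, and hence of minimum distance $k+1$.

For $j\in\tau$, pair $\tau$ with $\tau'=\tau^c\cup\{j\}$. This is an involution without fixed points on the types held by $j$. Define $\mathcal E_j$ by the equations $u_{j\tau}=u_{j\tau'}$. This makes $\mathcal C$ a graph code in the sense of Tanner [14], and

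$$\frac1t\sum_j\dim\mathcal E_j=\frac1{2t}\sum_\tau|\tau|\ge\frac n4 .$$

If $j\in\tau$ is visible in $G$, then $|G\setminus\tau|\le k-1$, so $|G\cap\tau'|\le k$. When the rows of $u\in\mathcal C$ outside $G$ vanish, column $\tau'$ has weight at most $k$ and must be zero. Hence $u_{j\tau}=u_{j\tau'}=0$. Theorem 9 gives the ratio $n/(4k)-1$.

Finally, the first lower bound in (b) is at least $1/4$, and $\max\{1/4,\,x/4-1\}\ge x/20$ for all $x>0$. ∎

### D. Gaussian Sources

The densities above were built for the code. An unbounded gain also occurs for a familiar source.

**Theorem 11.** Let $X_1,X_2,Z$ be independent standard Gaussians and let $X_3=X_1+X_2+Z/q$, with $q$ prime. For the maximum and for the median, there is $c_0>0$ such that, as $q\to\infty$,

$$c_0\log q-O(1)\le\Gamma\le\tfrac12\log q+O(1).$$

*Proof:* Here $C=\frac12\log(1+2q^2)$, so Theorem 2 gives the upper bound.

Put $A=[2,3)$. For the maximum, put $B=[-2,-1)$ and $F=[1,2)$. For the median, put $B=[1,2)$ and $F=[3,4)$. In either case $J=1$ on the event $E_1=\{X\in A\times B\times F\}$, whose probability tends to a positive limit.

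The digit interval is $B$ for sensors 1 and 2, and $F$ for sensor 3. On the closures of these intervals, the relevant $\gamma_j$ converge uniformly to positive continuous functions. The folding is therefore $O(1)$-balanced.

For every sample, let $\beta_j=\lfloor qX_j\rfloor\bmod q$. This equals $b_j$ on a digit interval. The integer $\lfloor qX_3\rfloor-\lfloor qX_1\rfloor-\lfloor qX_2\rfloor$ has bounded second moment, and hence bounded entropy. Körner–Marton hashing conveys $\beta_3-\beta_1-\beta_2$ at all times with $R_0=O(1)$.

Take frames of length two. The message $m_j$ reports which of $A,B,F$, if any, contains each of sensor $j$'s samples. It also reports both values of $\beta_j$, with three exceptions:

- If $(X_1(1),X_1(2))\in A\times B$, sensor 1 withholds $\beta_1(2)$.
- If $(X_2(1),X_2(2))\in B\times A$, sensor 2 withholds $\beta_2(1)$.
- If $(X_3(1),X_3(2))\in F\times F$, sensor 3 reports only $\beta_3(1)+\beta_3(2)$.

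The sink always knows $\beta_1(1)$, $\beta_2(2)$ and $\beta_3(1)+\beta_3(2)$. With the hashed differences, any one of

$$\beta_2(1),\quad\beta_3(1),\quad\be\!\mathrm{}_{}\beta_3(2),\quad\beta_1(2)$$

determines the other three. Unless all three sensors withhold, the sink therefore recovers $b$. On the event $E$ that all withhold, $\widetilde b=0$ is a substitute. We have $\mathbf P(E)=\mathbf P(E_1)^2$.

On $E_1$, the vector $T$ is equivalent to $(X_1,\{qX_2\},\{qX_3\})$, where braces denote fractional parts. This triple lies in a set of volume one. Its joint density with $b_2$, given $E_1$, is $O(1/q)$, because a standard Gaussian reduced modulo one has bounded density. Hence $H(b_2\mid T,E_1)\ge\log q-O(1)$.

The same bound holds for $b_1(2)$, and the two times are independent given $E$. On $E$, the message $m$ adds only one field symbol to the folded samples. Thus

$$H(b^2\mid T^2,m)\ge\mathbf P(E_1)^2\big(2\log q-\log q-O(1)\big),$$

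and Lemma 8 completes the proof. ∎

Some remarks:

1. A gain of $\Gamma$ bits corresponds to a factor $2^{2\Gamma/n}$ in distortion. It does not change the leading term $\frac n2\log(1/D)$ of the sum rate.
2. The source is fixed before $D\to0$, and we give no rate of convergence. The constant $c_0$ obtained above is small and has not been optimized.

## V. Weakly Coupled Sensors

Theorem 2 shows that the gain is small when dependence is weak. We now give a condition under which it is exactly zero. Assume OS1. Given $X_j=x$, let $W_x$ be the law of $X_{-j}$ and $V_x$ the law of $g(X)$.

**Definition 3.** Sensor $j$ is *weakly coupled* if, for all $x\ne x'$,

$$\int(dW_x-dW_{x'})\ln\frac{dW_x}{dW_{x'}}\le\int\big(\sqrt{dV_x}-\sqrt{dV_{x'}}\big)^2.\tag{8}$$

The only possible atom of $V_x$ is at $x$, with mass $\gamma_j^2(x)$. The right side of (8) is therefore at least $\gamma_j^2(x)+\gamma_j^2(x')$.

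**Theorem 12.** Under OS1, the benchmark is tight if all but at most $s^*$ sensors are weakly coupled.

In particular, let $n=3$ and let $f_0$ be a product density satisfying OS1. There is $\beta>0$ such that the benchmark is tight for $f\propto f_0e^\varphi$ whenever $\varphi$ is $\beta$-Lipschitz.

*Proof:* See Appendix C. ∎

**Example 2.** Consider the maximum of three sources with density $1+\theta\prod_j(2x_j-1)$. The left side of (8) is at most $4\theta^2(x-x')^2/(9(1-|\theta|))$, while $\gamma_j^2(x)\ge(1-|\theta|)x^2$. The benchmark is therefore tight for $|\theta|\le3/5$. □

## VI. Summary

For order statistics of admissible sources, a high-resolution quantize-and-bin inequality holds for all codes and all sources precisely when its set of sensors has at most one invisible rank. With ideal vector quantization, the architecture of [1] is thus asymptotically optimal for two sensors and for independent sources. It is also optimal under the weak coupling condition of Section V.

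With three or more sensors, dependence can be worth more than the multiinformation. The largest additional saving is half the multiinformation for three sensors, and of order $n/k$ times it in general. The exact worst-case ratio for $n\ge4$ remains open, as does the exact gain for a general individual source.

## Appendix A: Proofs of Theorem 1 and Lemma 8

We use the Berger–Tung theorem [15], [16] in the following form. Take a finite memoryless source and separate test channels $p(u_j\mid x_j)$. If $R(A)>I(X_A;U_A\mid U_{A^c})$ for all nonempty $A$, the sink can recover sequences that are jointly strongly typical with the source, with probability tending to one.

It applies here by the usual quantization argument. Quantize the $U_j$, and quantize the sources on finite partitions that determine all finite-valued local data. The information quantities and distortion converge as the partitions are refined, those of the sources first. Decoding errors contribute negligibly because reconstructions are then bounded and $g(X)$ is square integrable.

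We treat both statements together. For Theorem 1, take $T=X$ and $\widetilde b=0$. Let $\widetilde\gamma_j^2(t)=\mathbf P(J=j\mid T_j=t)$. For small $\delta>0$, approximate $\widetilde\gamma_j+\delta$ in probability by a continuous function $\lambda_j$ with values in $[\delta,1+\delta]$. This gives

$$\mathbf E\big[\widetilde\gamma_j^2(T_j)/\lambda_j^2(T_j)\big]<1,\qquad\mathbf E\log\lambda_j(T_j)\le\mathbf E\log\widetilde\gamma_j(T_j)+\eta/2 .$$

Let $w_j'=\lambda_j$ and $U_j=w_j(T_j)+\sqrt{D_j}Z_j$, with independent standard Gaussians $Z_j$. Put $\widehat T_j=w_j^{-1}(U_j)$. The sink outputs $g(\widehat T+\Delta\widetilde b)$.

The error is bounded by a constant times $\sqrt D\max_j|Z_j|$. Since ties have probability zero, it almost surely equals $\sqrt{D_J}Z_J/\lambda_J(T_J)+o(\sqrt D)$, uniformly over allocations with $\sum_jD_j\le D$. By dominated convergence, the distortion is

$$\sum_jD_j\,\mathbf E[\widetilde\gamma_j^2/\lambda_j^2]+o(D),$$

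which is less than $D$ for small $D$.

For each $A$, we have $h(U_A)\to h(T_A)+\sum_{j\in A}\mathbf E\log\lambda_j(T_j)$. Indeed, independent noise cannot decrease entropy, and entropy is upper semicontinuous under weak convergence with convergent second moments. Hence, uniformly over allocations,

$$I(X_A;U_A\mid U_{A^c})=h(T_A\mid T_{A^c})+\sum_{j\in A}\Big[\mathbf E\log\lambda_j(T_j)-\tfrac12\log(2\pi eD_j)\Big]+o(1).$$

This proves Theorem 1.

For Lemma 8, code over frames with auxiliary variables $(U_j^L,m_j)$. Divide $(1-\eta)D$ equally among the sensors in $S$ and give any other sensors the remainder. Use a corner point at which $S^c$ is decoded first. Including the auxiliary messages, $S$ spends

$$I(X_S;U_S\mid U_{S^c})+L^{-1}H(m\mid U^L)+R_0 .$$

Lower semicontinuity of mutual information gives

$$\limsup H(m\mid U^L)\le H(m\mid T^L)=LH(b\mid T)-H(b^L\mid T^L,m).$$

Folding consists of translations, so $h(T_S\mid T_{S^c})=h(X_S\mid X_{S^c})-H(b\mid T)$. Balance gives $\widetilde\gamma_j^2(T_j)\le\mu\gamma_j^2(X_j)$. Substitute these relations and let $\eta\to0$. ∎

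## Appendix B: Proof of Lemma 5

Write $U=U_{\{j\}}$, and let $f(z\mid x)$ be the conditional density of $X_{-j}$ given $X_j=x$. For an interval $y$, put

$$\nu_y(z)=\inf_{x\in y}f(z\mid x)\mathbf 1\{J(x,z)=j\},\qquad\theta(y)=\int\nu_y(z)\,dz .$$

There is a partition into intervals whose cell variable $Y$ satisfies $H(Y)<\infty$ and $\mathbf E\log\theta(Y)>-\infty$:

- Under OS1, use the intervals $[2^{-l-1},2^{-l})$, $l\ge1$, and their reflections about $1/2$. Then $\theta(y)$ is at least a constant times $\operatorname{dist}(y,\{0,1\})^{n-1}$.
- Under OS2, use unit intervals. Restricting $z$ to a unit box with $k-1$ coordinates just above $y$ and the others just below gives $\log\theta(Y)\ge-O(1+X_j^2)$.

Under repeated bisection of all cells, $H(Y)$ remains finite and $\theta(Y)$ increases to $\gamma_j^2(X_j)$. This uses continuity of $f(z\mid x)$ and monotone convergence. Thus $\mathbf E\log\gamma_j(X_j)$ is finite, and for any $\eta>0$ we can fix a partition with

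$$\tfrac12\mathbf E\log\theta(Y)\ge\mathbf E\log\gamma_j(X_j)-\eta .$$

The Markov chain $U-X_j-X_{-j}$ gives

$$D_j\ge\mathbf E\int(X_j-\psi(U,z))^2\nu_Y(z)\,dz\ge\mathbf E\big[\theta(Y)\operatorname{var}(X_j\mid U,Y)\big].$$

By the Gaussian entropy bound and Jensen's inequality,

$$h(X_j\mid U,Y)\le\tfrac12\log(2\pi eD_j)-\tfrac12\mathbf E\log\theta(Y)\le-\ell_j(D_j)+\eta .$$

Finally,

$$N^{-1}h(\mathbf X_j\mid M_j,\mathbf X_{-j})\le h(X_j\mid U)\le H(Y\mid U)+h(X_j\mid U,Y),$$

and $H(Y\mid U)=o(1)$ by Lemma 4. ∎

## Appendix C: Proof of Theorem 12

Consider a sequence of codes with vanishing distortion. For $j\in S$, the chain rule gives

$$\delta(S)\le\delta(S\setminus j)+N^{-1}I(\mathbf X_j;\mathbf X_{-j}\mid M).$$

By (3) and Lemma 7, it suffices to show that the last term vanishes when $j$ is weakly coupled. In this proof, information is measured in nats.

Write $B=X_{-j}$. Let $Q$ be the dyadic cell of $g(X)$ at mesh $2^{-m}$, and let $Y$ be the cell of $X_j$ in another dyadic grid. Lemma 4 gives $H(\mathbf Q\mid M)=o(N)$ and $H(\mathbf Y\mid M_j,\mathbf B)=o(N)$. Hence

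$$\begin{aligned}H(\mathbf Y\mid M)&\le H(\mathbf Y\mid M_j)-I(\mathbf Y;\mathbf Q\mid M_j)+o(N)\\&\le I(\mathbf X_j;\mathbf B\mid M_j)-I(\mathbf X_j;\mathbf Q\mid M_j)+NI(X_j;Q\mid Y)+o(N).\end{aligned}$$

Replace $Q(i)$ by $B(i)$ one time at a time. The difference of mutual informations telescopes to

$$N\big[I(X_j;B\mid\Xi)-I(X_j;Q\mid\Xi)\big],$$

where $\Xi=(I,M_j,(B(i))_{i<I},(Q(i))_{i>I})$ and $\Xi-X_j-(B,Q)$ is a Markov chain.

Let $X_j'$ be a conditionally independent copy of $X_j$ given $\Xi$. By convexity, $I(X_j;B\mid\Xi)$ is at most half the expected left side of (8) at $(X_j,X_j')$.

Let $V_x^m$ be the discretized law $V_x$. Relative entropy dominates squared Hellinger distance, and a mean minimizes expected squared distance. Therefore

$$I(X_j;Q\mid\Xi)\ge\tfrac12\mathbf E\Big\|\sqrt{V^m_{X_j}}-\sqrt{V^m_{X_j'}}\Big\|_2^2 .$$

We claim that (8) holds for the discretized laws up to a uniform error $\epsilon_m\to0$. Near the diagonal $x=x'$, its left side is uniformly small.

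Away from the diagonal, write $V_x=\gamma_j^2(x)\delta_x+v_x$. The measures $v_x$ have uniformly bounded densities and depend continuously on $x$ in $L^1$. The two atoms lie in different cells for large $m$, so

$$\sum_y\sqrt{V_x(y)V_{x'}(y)}\le\sum_y\sqrt{v_x(y)v_{x'}(y)}+O(2^{-m/2}).$$

By Dini's theorem, the last sum decreases uniformly to $\int\sqrt{dv_x\,dv_{x'}}=\int\sqrt{dV_x\,dV_{x'}}$. This proves the claim.

Conditioning on separate functions of $\mathbf X_j$ and $\mathbf B$ cannot increase their mutual information. It follows that

$$\limsup N^{-1}I(\mathbf X_j;\mathbf B\mid M)\le\epsilon_m+I(X_j;Q\mid Y)+I(X_j;B\mid Y).$$

Refine $Y$ and then let $m\to\infty$. This proves the first assertion.

Now let $n=3$ and $f\propto f_0e^\varphi$. The left side of (8) is $O(\beta^2)(x-x')^2$. For small $\beta$, the right side is at least a positive constant times $(x-x')^2$, as follows.

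For the maximum, $\gamma_j^2(x)$ is at least a constant times $x^2$. For the median, it is at least a constant times $x(1-x)$, which suffices unless, say, $x<1/4$ and $x'>3/4$. In that case, under $f_0$, the difference $V_x[0,\frac12]-V_{x'}[0,\frac12]$ equals the probability that exactly one of the other two samples is below $1/2$. It stays bounded away from zero for small $\beta$, and so does the right side of (8). All three sensors are therefore weakly coupled when $\beta$ is small enough. ∎
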